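Claude

*Autonomous unpublished manuscript*

Note

# A center approach to the Minimum Common Integer Partition Problem

**Abstract**

The $k$-Minimum Common Integer Partition Problem ($k$-MCIP) asks for a smallest multiset that can be obtained, by splitting elements, from each of $k$ given multisets of positive integers with equal sums. Zhao, Zhang and Jiang obtained the approximation ratio $0.5625k(1+o(1))$ by analyzing and then derandomizing a randomized network flow algorithm. We give a short proof of their theorem, with the explicit ratio $0.5625k+1$ for every $k\geqslant 2$. Our algorithm is deterministic: it aligns all the multisets with one of them, called the center. Its analysis is a single double count, which also gives the same bound on the expected ratio of the original randomized algorithm. As a supplement, we show that choosing the center by a knapsack computation gives the ratio $(k+1)/2$ in deterministic polynomial time.

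*Keywords:* Minimum Common Integer Partition; Approximation algorithm; Double counting

## 1. Introduction

The *$k$-Minimum Common Integer Partition Problem* ($k$-MCIP) was posed by Chen et al. [1] in connection with ortholog assignment and DNA fingerprint assembly. A multiset $T$ of positive integers is an *integer partition* of a multiset $X$ if $T$ can be divided into blocks whose sums are exactly the elements of $X$. The input to $k$-MCIP consists of $k\geqslant 2$ multisets $X_1,\ldots,X_k$ of positive integers with equal sums. We seek a *common* integer partition, that is, an integer partition of every $X_i$, with as few elements as possible.

For instance, $\{1,2,2,4,7\}$ is a common integer partition of $X_1=\{2,9,5\}$, $X_2=\{3,4,9\}$ and $X_3=\{2,7,7\}$. Chen et al. [1] proved that the problem is APX-hard for each $k\geqslant2$. They gave the ratios $5/4$ for $k=2$ and $3k(k-1)/(3k-2)$ for $k\geqslant 3$. Woodruff [7] reached about $0.614k$ for large $k$ by exploiting integers that occur in many of the multisets. Zhao, Zhang and Jiang [8, Theorems 5 and 6] lowered this to $0.5625k(1+o(1))$, both in expectation and deterministically. Later, Tong and Lin [4] obtained $0.6k$ for even $k$ and $0.6k+0.4$ for odd $k$. The recent approximation schemes of Wang [6] for couplings of minimum Rényi entropy apply to positive orders, whereas counting elements corresponds to order zero. We know of no earlier improvement of the leading constant in [8], and of no other proof of it.

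The proof in [8] turns a random ordering of the multisets into a flow network and merges arcs of equal capacity. Following [7], it bounds the optimum from below in terms of an extremal parameter, the *redundancy*. It relates the expected number of merges to this parameter by convexity and asymptotic estimates. Finally, it removes the randomness by conditional expectations.

In this note we align every multiset with a single one. There are only $k$ choices for this center, so we can try them all, and neither a network nor a derandomization is needed. In the analysis we bound the contribution of each element of an optimal solution separately. This eliminates the redundancy, the convexity step and the error terms. The complete proof of the ratio $9k/16+1=0.5625k+1$ consists of Lemma 2, Lemma 3 and Theorem 4. Corollary 5 gives the same bound for the randomized algorithm of [8], so both forms of their theorem are recovered. Section 5, which is not needed for these results, improves the ratio to $(k+1)/2$.

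Several ingredients are borrowed. The distinction between elements that an optimal solution leaves whole and elements that it splits underlies Woodruff's lower bound [7] and its proof in [8]. Matching equal elements and cutting the rest greedily is standard for this problem [1,7,8]. The quadratic in Lemma 3 is a form of the one maximized in [8]. Aligning all inputs with the best one among them is the idea of Gusfield's center star method for sequence alignment [2], and a similar use of a reference marginal appears in optimal transport [3]. None of our proofs relies on a result from these papers.

## 2. Preliminaries

Let $L$ be the common sum of the $X_i$, let $m=\sum_i|X_i|$, and let $opt$ be the minimum size of a common integer partition. Clearly $|X_i|\leqslant opt$ for each $i$. Integers are written in binary, and $k$ is part of the input.

Sizes count multiplicities. An integer that occurs $a$ times in $X$ and $b$ times in $Y$ occurs $\min(a,b)$ times in $X\cap Y$ and $\max(a-b,0)$ times in $X\setminus Y$.

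**Definition 1.** A *center* is a multiset $H$ of positive integers with sum at most $L$. Its *cost* is
$$cost(H)=|H|+\sum_{i=1}^k|X_i\setminus H|.$$

## 3. The algorithm

**Lemma 2.** *Given the instance and a center $H$, a common integer partition of size at most $cost(H)$ can be found in polynomial time.*

**Proof.** Lay the elements of $H$ end to end as intervals in $[0,L]$, starting at $0$, and mark the right end of each interval.

For each $i$ separately, divide $[0,L]$ among the elements of $X_i$ as follows. Give each element of $X_i\cap H$ its own interval of $H$ of the same length. The remainder of $[0,L]$ has total length equal to the sum of $X_i\setminus H$. Hand it out from left to right, skipping the intervals already given, so that each element $x$ of $X_i\setminus H$ receives a share of total length $x$. Mark the point where each of these shares ends. Every element of $X_i$ now owns a union of intervals whose endpoints are marked or equal to $0$. In particular, $L$ is marked.

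Altogether there are at most $cost(H)$ marks, all at integer points. They cut $[0,L]$ into at most $cost(H)$ pieces. For each $i$, every element of $X_i$ owns a union of whole pieces, so the lengths of the pieces form a common integer partition. Only endpoints need to be computed and sorted, which takes polynomial time. □

In the example of Section 1, the center $H=X_1$ gives the intervals $[0,2]$, $[2,11]$ and $[11,16]$. For $X_2$, the element $9$ receives $[2,11]$, the element $3$ receives $[0,2]\cup[11,12]$, and the element $4$ receives $[12,16]$. For $X_3$, the shares are $[0,2]$, $[2,9]$ and $[9,16]$. The marks $2,9,11,12,16$ give pieces of lengths $2,7,2,1,4$.

**Algorithm CENTER** $(X_1,\ldots,X_k)$

1. Find an index $j$ minimizing $cost(X_j)$.
2. Output the partition given by Lemma 2 for $H=X_j$.

## 4. Analysis of the algorithm CENTER

Fix a minimum common integer partition $T$. We call its elements *parts* and regard them as distinct objects, even when their values coincide. For each $i$, fix a division of $T$ into blocks whose sums are the elements of $X_i$. Let $W_i$ be the set of parts that form a block by themselves in this division.

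**Lemma 3.** $\displaystyle\sum_{i=1}^k\sum_{j=1}^k|X_i\setminus X_j|\leqslant\frac{9}{16}k^2\cdot opt.$

**Proof.** The values of the parts in $W_i\cap W_j$ form a submultiset of both $X_i$ and $X_j$. Every other element of $X_i$ has as its block either one part of $W_i\setminus W_j$ or at least two parts of $T\setminus W_i$. Hence
$$|X_i\setminus X_j|\leqslant|W_i\setminus W_j|+\tfrac12|T\setminus W_i|.\tag{1}$$
Sum (1) over all $k^2$ ordered pairs $(i,j)$. A part lying in exactly $f$ of the sets $W_1,\ldots,W_k$ contributes
$$f(k-f)+\tfrac12k(k-f)=\tfrac{9}{16}k^2-\left(f-\tfrac k4\right)^2\leqslant\tfrac9{16}k^2$$
to the right-hand side, and there are $opt$ parts. □

**Theorem 4.** *For every $k\geqslant2$, **CENTER** is a deterministic polynomial-time $(0.5625k+1)$-approximation algorithm for $k$-MCIP.*

**Proof.** By Lemma 2, the algorithm runs in polynomial time and outputs a common integer partition of size at most $\min_j cost(X_j)$. The minimum is at most the average, and Lemma 3 gives
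$$\frac1k\sum_j cost(X_j)=\frac1k\sum_j|X_j|+\frac1k\sum_{i,j}|X_i\setminus X_j|\leqslant\left(1+\frac{9k}{16}\right)opt.\tag{2}$$
This proves the theorem. □

The same inequality covers the randomized algorithm **CIP** of [8], which we now recall. It draws a uniformly random permutation $\pi$ of $\{1,\ldots,k\}$ and builds a network on nodes $v_1,\ldots,v_{k+1}$. Each element $x$ of $X_{\pi(r)}$ becomes an arc of capacity $x$ from $v_r$ to $v_{r+1}$. At each inner node, as long as some entering arc and some leaving arc have equal capacity, the two are merged into one arc of that capacity which bypasses the node. The flow saturating all arcs is then decomposed by repeatedly subtracting the largest possible amount along a path of positive flow from $v_1$ to $v_{k+1}$. The output is the multiset of these amounts. Grouping the paths by the original arc they use in a given layer shows that it is a common integer partition.

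**Corollary 5.** *For every $k\geqslant 2$, the expected size of the output of **CIP** is at most $(0.5625k+1)\,opt$.*

**Proof.** A merge at one node does not change the capacities entering or leaving any other node. So exactly $|X_{\pi(r)}\cap X_{\pi(r-1)}|$ merges occur at $v_r$, and the number of arcs left is
$$|X_{\pi(1)}|+\sum_{r=2}^k|X_{\pi(r)}\setminus X_{\pi(r-1)}|.\tag{3}$$
Each subtraction empties an arc, so (3) bounds the size of the output. Each of the $k-1$ pairs $(\pi(r),\pi(r-1))$ is uniform over the $k(k-1)$ ordered pairs of distinct indices. Since $X_i\setminus X_i$ is empty, the expectation of (3) is exactly the average in (2). □

## 5. Improving the ratio via knapsack

Lemma 2 does not require the center to be one of the inputs. Minimizing the cost over all centers gives a better ratio.

**Theorem 6.** *There is a deterministic polynomial-time algorithm for $k$-MCIP with approximation ratio $(k+1)/2$ for every $k\geqslant2$.*

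**Proof.** With $T$ and $W_i$ as in Section 4, let $H^*$ be the multiset of values of the parts in $W_1\cup\cdots\cup W_k$. This is a center. The values of the parts in $W_i$ form a submultiset of both $X_i$ and $H^*$, and every other element of $X_i$ uses at least two parts outside $W_i$. Thus $|X_i\setminus H^*|\leqslant(opt-|W_i|)/2$. Since $|H^*|\leqslant\sum_i|W_i|$ and $|H^*|\leqslant opt$,
$$cost(H^*)\leqslant|H^*|+\frac{k\cdot opt-|H^*|}{2}\leqslant\frac{k+1}{2}\,opt.$$
By Lemma 2, it remains to find a center of minimum cost in polynomial time.

For positive integers $x$ and $r$, let $d(x,r)$ be the number of indices $i$ such that $X_i$ contains at least $r$ copies of $x$. If $H$ contains $h_x$ copies of each $x$, then
$$m-cost(H)=\sum_i|X_i\cap H|-|H|=\sum_x\sum_{r=1}^{h_x}\bigl(d(x,r)-1\bigr).\tag{4}$$
Form a knapsack instance of capacity $L$ with one item of weight $x$ and profit $d(x,r)-1$ for each pair $(x,r)$ such that $d(x,r)\geqslant1$.

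A center $H$ gives a feasible selection, namely the items $(x,r)$ with $r\leqslant h_x$. Its profit is at least $m-cost(H)$, since the terms of (4) that it omits are negative. Conversely, the weights in a feasible selection of profit $p$ form a center $H$. As $d(x,r)$ is nonincreasing in $r$, (4) gives $m-cost(H)\geqslant p$. A selection of maximum profit therefore yields a center of minimum cost.

Since $\sum_{x,r}d(x,r)=m$, there are at most $m$ items and their total profit is at most $m$. We can thus use the standard dynamic program over profits (see [5, Chapter 8]). Let item $a$ have weight $w_a$ and profit $p_a$. Let $A(a,p)$ be the least weight of a selection from the first $a$ items with profit exactly $p$, or $\infty$ if there is none. Then $A(0,0)=0$, $A(0,p)=\infty$ for $p\neq0$, and
$$A(a,p)=\min\{A(a-1,p),\;w_a+A(a-1,p-p_a)\}.$$
Filling the table takes $O(m^2)$ arithmetic operations on integers of size at most $kL$. We take the largest $p$ whose entry in the last row is at most $L$, and trace back to obtain an optimal selection. □

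## 6. Concluding remarks

We have derived the $0.5625k$ theorem of [8], with an additive term of $1$ in the ratio, from one alignment and one double count. With a center of minimum cost, the same alignment achieves $(k+1)/2$ on all instances. In [8, Corollary 4] that ratio was obtained for pairwise disjoint multisets. It is smaller than the ratio of Tong and Lin [4] for $k=3$ and for all $k\geqslant5$, while theirs is smaller for $k=2$ and $k=4$.

The factor $1/2$ arises because a split element uses at least two parts. We leave open whether one can get below it by also matching elements of the $X_i$ with sums of several elements of the center.
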